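\documentclass[12pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[The SLLN for random semigroups: stability and rates]
{The Strong Law of Large Numbers \\ for random semigroups on Banach spaces: \\ stability and rates}
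\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study products $e^{-L_1t/n}\ldots e^{-L_nt/n}$ of random strongly continuous semigroups on an arbitrary Banach space.
Suppose that the $L_k$ are stationary and ergodic, have mean $L_0$ on a core of a generator $-L_0$, and satisfy $\norm{e^{-L_kt}}\leq Me^{\gamma_kt}$ with integrable $\gamma_k$.
We prove the Strong Law of Large Numbers in the Strong Operator Topology whenever the products are almost surely bounded.
In a separable space this condition is also necessary for almost sure convergence on all vectors at once.
If the $L_k$ are i.i.d.\ and the $L_k-L_0$ are bounded operators with $p$-integrable norms, $1\leq p\leq2$, we also find the almost sure rate.
In spaces of type $p$ it is $o\bigl((\log n/n)^{1-1/p}\bigr)$.
Our rate is optimal in every infinite-dimensional complex space with an unconditional basis.
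\end{abstract}

\maketitle

\section{Introduction}

Products of random linear operators are a classical subject \cite{Furstenberg,Skorokhod}.
Products of random semigroups over short time steps describe, among other things, a quantum system whose generator fluctuates rapidly \cite{GOSS}.
The Strong Law of Large Numbers (SLLN) for them says that $e^{-L_1t/n}\ldots e^{-L_nt/n}$ tends almost surely to $e^{-L_0t}$, where $L_0$ is the mean of the $L_k$.

Dzhenzher and Sakbaev obtained this law in the Strong Operator Topology (SOT) on uniformly smooth spaces, first for bounded generators \cite{DS25} and then for unbounded ones \cite[Theorem~2.1]{DS26}.
In the latter theorem the $L_k$ are i.i.d.\ and $\norm{L_k-L_0}\leq C$.
They ask whether smoothness can be weakened, and ask for counterexamples concerning the other assumptions.

Two results that need no smoothness are known.
The random Trotter formula of Kurtz \cite{Kurtz} allows ergodic switching between unbounded generators.
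It assumes the common bound $\norm{e^{-L_kt}}\leq e^{\alpha t}$, and that on a core the generator is a bounded continuous function of the random state; see \cite{VS} for later work on random evolutions.
Komagorov \cite{Komagorov} proved the SLLN in the norm topology for i.i.d.\ bounded Bochner integrable generators.
For $1\leq p<2$ he also obtained the Marcinkiewicz--Zygmund rate $o(n^{1/p-1})$, when the generators have a $p$-th moment and lie in a space of operators of type $p$.

We strengthen \cite[Theorem~2.1]{DS26} in two directions.
First, under first-moment assumptions on a stationary ergodic sequence, we reduce the SLLN to almost sure boundedness of the products.
The differences $L_k-L_0$ may be unbounded, and the result covers semigroups that do not satisfy Kurtz's bound in any equivalent norm.

Second, for i.i.d.\ centred bounded perturbations of $L_0$ with a $p$-th moment, $1\leq p\leq2$, we find the almost sure rate.
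On $\ell_2$ the best rate valid for all such perturbations of all generators is $o((\log n/n)^{1-1/p})$.
So for unbounded $L_0$ both the Marcinkiewicz--Zygmund rate ($1<p<2$) and the rate of the law of the iterated logarithm ($p=2$) can fail.

Section~\ref{s:basic} contains the definitions and statements.
The three theorems are proved in \S\ref{s:slln}, \S\ref{s:rate} and \S\ref{s:sharp}.
Some remaining questions are collected in \S\ref{s:concl}.

\section{Basic notions and results}\label{s:basic}

Let $\X\neq\{0\}$ be a real or complex Banach space, and let $\Lcal(\X)$ be the space of bounded operators on it.
Throughout, $-L_0$ generates a strongly continuous semigroup $S(t):=e^{-L_0t}$ on $\X$.
A \textbf{\emph{core}} of $L_0$ is a subspace of $D(L_0)$ that is dense in the graph norm.

Let $(\Xi,\mu)$ be a probability space, and let $\xi_1,\xi_2,\ldots$ be random points of $\Xi$, each with law $\mu$.
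For each $\xi\in\Xi$ let $-L(\xi)$ generate a strongly continuous semigroup on $\X$. Put
\[
 L_k:=L(\xi_k)\quad(k\geq1),\qquad U_n(t):=e^{-L_1t/n}\ldots e^{-L_nt/n}.
\]
We call the $L_k$ \textbf{\emph{i.i.d.}}, or \textbf{\emph{stationary ergodic}}, if the sequence $(\xi_k)$ is so.
The equality $\E Ly=z$ means that $y\in D(L(\xi))$ for almost all $\xi$, and that $\xi\mapsto L(\xi)y$ is Bochner integrable with integral $z$.

We say that the products are \textbf{\emph{stable}} on $[0,T]$ if
\[
 \sup_{n\geq1}\sup_{t\in[0,T]}\norm{U_n(t)}<\infty\quad\text{almost surely}.
\]
The bound may be random and need not have any moments.
Our first result is a random counterpart of the Lax equivalence theorem \cite{Lax}.

\begin{theorem}[SLLN and stability; proved in \S\ref{s:slln}]\label{t:slln}
Let $\X$ be any Banach space, let $T>0$, and let the $L_k$ be stationary ergodic. Suppose that
\begin{enumerate}
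\item[(i)] $\norm{e^{-L(\xi)t}}\leq Me^{\gamma(\xi)t}$ for all $t\geq0$, where $M\geq1$ is a constant and $\gamma\geq0$ is integrable;
\item[(ii)] $\E Ly=L_0y$ for all $y$ in some core $D$ of $L_0$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item[(a)] If the products are stable on $[0,T]$, then for every $x\in\X$ almost surely
\begin{equation}\label{eq:slln}
 \lim_{n\to\infty}\sup_{t\in[0,T]}\norm{(U_n(t)-e^{-L_0t})x}=0.
\end{equation}
\item[(b)] If $\X$ is separable, then the products are stable on $[0,T]$ if and only if almost surely \eqref{eq:slln} holds for all $x\in\X$ at once.
\item[(c)] The products are stable on $[0,T]$ if \textup{(i)} holds with $M=1$ in some equivalent norm.
\end{enumerate}
\end{theorem}

For $p\in[1,2]$ we call $L$ a \textbf{\emph{centred $p$-integrable perturbation}} of $L_0$ if
\[
 L(\xi)=L_0+B(\xi),\qquad B(\xi)\in\Lcal(\X),\qquad \E Bx=0\quad\text{for all }x\in\X,
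\]
and $\norm{B(\xi)}\leq b(\xi)$ for some measurable $b$ with $\E b^p<\infty$.
The operators of \cite[Theorem~2.1]{DS26}, after taking closures, are of this kind with constant $b$.

Such perturbations satisfy (i), (ii) and the condition in (c).
Indeed, let $\norm{S(t)}\leq M_0e^{\beta t}$ with $\beta\geq0$, and use the equivalent norm $|x|:=\sup_{t\geq0}e^{-\beta t}\norm{S(t)x}$.
Then $|S(t)|\leq e^{\beta t}$ and $|B|\leq M_0b$, so $|e^{-Lt}|\leq e^{(\beta+M_0b)t}$ by the bounded perturbation theorem \cite[Theorem~III.1.3]{EN}.

The geometry of $\X$ does affect the rate.
Let $\eps_1,\eps_2,\ldots$ be independent symmetric signs, and let $\tau_p(n)$ be the least constant such that
\[
 \E\Bigl\lVert\sum_{k=1}^n\eps_kx_k\Bigr\rVert\leq\tau_p(n)\Bigl(\sum_{k=1}^n\norm{x_k}^p\Bigr)^{1/p}
 \quad\text{for all }x_1,\ldots,x_n\in\X.
\]
Always $1\leq\tau_p(n)\leq n^{1-1/p}$.
The space has \textbf{\emph{type}} $p$ if $\tau_p(n)$ is bounded.
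Every space has type $1$, Hilbert spaces have type $2$, and every uniformly smooth space has some type $p>1$; see \cite{LT,Pisier}.
For $n\geq3$ put
\[
 r_p(n):=\frac{\tau_p(n)+(\log n)^{1-1/p}}{n^{1-1/p}},
 \qquad\text{so that}\qquad \sqrt{\frac{\log n}{n}}\leq r_p(n)\leq2.
\]

\begin{theorem}[Rate in the SLLN; proved in \S\ref{s:rate}]\label{t:rate}
Let $\X$ be any Banach space and let $p\in[1,2]$.
Let the $L_k$ be i.i.d.\ centred $p$-integrable perturbations of $L_0$.
Then for every $x\in\X$ and $T>0$ almost surely
\[
 \sup_{t\in[0,T]}\norm{(U_n(t)-e^{-L_0t})x}=o(r_p(n)).
\]
In particular, if $\X$ has type $p$, then almost surely
\begin{equation}\label{eq:rate}
 \sup_{t\in[0,T]}\norm{(U_n(t)-e^{-L_0t})x}=o\left(\Bigl(\frac{\log n}{n}\Bigr)^{1-1/p}\right).
\end{equation}
\end{theorem}

Here $x$ need not lie in $D(L_0)$, and the perturbations need not preserve $D(L_0)$.

\begin{theorem}[Optimality; proved in \S\ref{s:sharp}]\label{t:sharp}
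Let $p\in[1,2]$, and let $\delta_n>0$ tend to $0$.
\begin{enumerate}
\item[(a)] Let $\X$ be an infinite-dimensional complex Banach space with an unconditional basis.
Then there are $L_0$, i.i.d.\ centred $p$-integrable perturbations $L_k$ of $L_0$, and $x\in\X$ such that almost surely
\[
 \limsup_{n\to\infty}\frac{\norm{(U_n(1)-e^{-L_0})x}}{\delta_n\,r_p(n)}=\infty.
\]
\item[(b)] If $\X=\ell_2$ and $p=2$, then in \textup{(a)} one can also arrange that $L_0$ is skew-adjoint, that $\norm{L_k-L_0}\leq1$, and that the sequence $\sqrt n\sup_{t\in[0,1]}\norm{(U_n(t)-e^{-L_0t})x}$ is not bounded in probability.
\item[(c)] On a given Banach space $\X$, estimate \eqref{eq:rate} holds almost surely for all $L_0$, $L_k$, $x$ and $T$ as in Theorem~\ref{t:rate} if and only if $\tau_p(n)=O((\log n)^{1-1/p})$.
\end{enumerate}
\end{theorem}

Quantum states on a separable Hilbert space $\mathcal H$ lie in the trace class $\mathcal T_1(\mathcal H)$, and \emph{quantum channels} are the completely positive trace-preserving maps of this space.
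If $\dim\mathcal H=\infty$, then $\mathcal T_1(\mathcal H)$ contains $\ell_1$ and has no equivalent uniformly smooth norm.
Theorem~\ref{t:slln} nevertheless applies to it.

\begin{corollary}[SLLN for quantum channels]
Let the $L_k$ be stationary ergodic operators on $\mathcal T_1(\mathcal H)$ satisfying \textup{(ii)}, and let all $e^{-L(\xi)t}$ be quantum channels.
Then almost surely $U_n(t)\rho\to e^{-L_0t}\rho$ in trace norm for every state $\rho$, uniformly for $t$ in every segment.
\end{corollary}

\begin{proof}
Channels are contractions of the separable space $\mathcal T_1(\mathcal H)$.
Apply parts (c) and (b) of Theorem~\ref{t:slln} for all integer $T$.
\end{proof}

The next two examples show that stability does not follow from (i) and (ii), and that it is strictly weaker than the condition in Theorem~\ref{t:slln}(c).
For the failure of the deterministic Trotter formula without stability, see \cite{KW}.

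\begin{example}\label{e:unstable}
Let $\X=\ell_2(\mathbb N;\mathbb C^2)$. Consider the projections
\[
 P_1=\begin{pmatrix}1&2\\0&0\end{pmatrix},\qquad P_2=\begin{pmatrix}0&0\\-2&1\end{pmatrix},
\]
and put $A_i:=I-P_i$ and $L(i):=\bigoplus_{j\geq1}jA_i$.
Let the $\xi_k$ be independent and uniform on $\{1,2\}$.
We have $\norm{P_i}=\norm{A_i}=\sqrt5$ and $e^{-A_it}=e^{-t}I+(1-e^{-t})P_i$, so (i) holds with $M=\sqrt5$ and $\gamma=0$.
The matrix $A_1+A_2-I$ is skew-adjoint.
Hence $L_0:=\bigoplus_j j(A_1+A_2)/2$ gives a contraction semigroup, and (ii) holds on the core of finitely supported sequences.

Let $v=(1,0)\in\mathbb C^2$, and let $\nu_n$ be the number of $k<n$ with $\xi_k\neq\xi_{k+1}$.
Then $\norm{P_{\xi_1}\ldots P_{\xi_n}v}\geq2^{\nu_n}$, and $\nu_n/n\to1/2$ almost surely.
Take $x=(v/j)_{j\geq1}$.
Since $e^{-A_in^2}=P_i+e^{-n^2}A_i$, the component $j=n^3$ gives
\[
 \norm{U_n(1)x}\geq n^{-3}\bigl(2^{\nu_n}-n5^{n/2}e^{-n^2}\bigr)\to\infty\quad\text{almost surely}.
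\]
\end{example}

\begin{example}\label{e:stable}
Add a third matrix $A_3:=5I$, and let the $\xi_k$ be independent and uniform on $\{1,2,3\}$.
Conditions (i) and (ii) hold as before, now with $L_0=\bigoplus_j j(A_1+A_2+A_3)/3$.
We have $\norm{e^{-A_it}}\leq e^{c_it}$ with $(c_1,c_2,c_3)=(\sqrt5,\sqrt5,-5)$, and $c_1+c_2+c_3<0$.
So almost surely $\sup_{t\geq0}\norm{U_n(t)}\leq1$ for all large $n$, while always $\norm{U_n(t)}\leq5^{n/2}$.
Thus the products are stable and the SLLN holds.
However, no equivalent norm gives (i) with $M=1$, since such a norm would yield the SLLN in Example~\ref{e:unstable}.
\end{example}

\section{Proof of Theorem~\ref{t:slln}}\label{s:slln}

We use the integral equation for the interpolated products, which is a standard tool for random evolutions (see, for example, \cite{VS}).
The argument is arranged so that it needs bounds only for products that start with $L_1$.

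Let $g\colon\Xi\to\mathbb R$ be integrable. Then almost surely
\begin{equation}\label{eq:birkhoff}
 \lim_{h\to+0}\sup_{s\in[0,T]}\Bigl|\int_0^s\bigl(g(\xi_{\lceil r/h\rceil})-\E g\bigr)\,dr\Bigr|=0.
\end{equation}
Indeed, $\Gamma(u):=\int_0^u(g(\xi_{\lceil v\rceil})-\E g)\,dv$ is linear between consecutive integers, so $\Gamma(u)=o(u)$ by Birkhoff's ergodic theorem.
The supremum in \eqref{eq:birkhoff} equals $h\sup_{u\leq T/h}|\Gamma(u)|$.

Assume (i), (ii) and stability on $[0,T]$.
For $0<h\leq T$ and $0\leq s\leq T$ put
\[
 W_h(s):=e^{-L_1h}\ldots e^{-L_kh}\,e^{-L_{k+1}(s-kh)},\qquad k=\lfloor s/h\rfloor.
\]
This function is strongly continuous in $s$, and $W_{t/n}(t)=U_n(t)$.
Its first $k$ factors form $U_k(kh)$, or $I$ if $k=0$.
Since $(k+1)h\leq2T$, the last factor has norm at most $M\exp(2T\sup_j\gamma(\xi_j)/j)$, which is almost surely finite by Birkhoff's theorem.
Hence almost surely
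\[
 K:=\sup_{h,s}\norm{W_h(s)}<\infty.
\]
For each $y\in D$, almost surely $y\in D(L_k)$ for all $k$, and then
\begin{equation}\label{eq:W}
 W_h(s)y=y-\int_0^sW_h(r)L_{\lceil r/h\rceil}y\,dr.
\end{equation}

\begin{lemma}\label{l:average}
Assume \textup{(i)}, \textup{(ii)} and stability on $[0,T]$.
Let $g\colon\Xi\to\X$ be Bochner integrable. Then almost surely
\[
 \Lambda(g):=\limsup_{h\to+0}\sup_{s\in[0,T]}\norm{\int_0^sW_h(r)\bigl(g(\xi_{\lceil r/h\rceil})-\E g\bigr)\,dr}=0.
\]
\end{lemma}

\begin{proof}
Fix $z\in\X$ and put
\[
 m(\delta):=\limsup_{h\to+0}\sup_{|s-s'|\leq\delta}\norm{(W_h(s)-W_h(s'))z}.
\]
For $y\in D$, equation \eqref{eq:W} and \eqref{eq:birkhoff} applied to $\norm{Ly}$ show that almost surely
\[
 m(\delta)\leq2K\norm{z-y}+K\delta\E\norm{Ly}\quad\text{for all }\delta>0.
\]
Let $y$ run through a sequence in $D$ tending to $z$.
It follows that almost surely $m(\delta)\to0$ as $\delta\to0$.

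Suppose first that $g=\one_Az$, and put $f_h(r):=\one_A(\xi_{\lceil r/h\rceil})-\mu(A)$, so that $|f_h|\leq1$.
Cut $[0,s]$ at the multiples of $\delta$, and on each piece replace $W_h(r)z$ by its value at the left endpoint.
The resulting integral has norm at most
\[
 2(T/\delta+1)K\norm z\sup_{s'\leq T}\Bigl|\int_0^{s'}f_h(r)\,dr\Bigr|,
\]
which tends to $0$ by \eqref{eq:birkhoff}.
Therefore $\Lambda(g)\leq Tm(\delta)$ for every $\delta$, and so $\Lambda(g)=0$.
By linearity the lemma holds for simple functions.

For general $g$ and simple $g'$, apply \eqref{eq:birkhoff} to $\norm{g-g'}$.
This gives $\Lambda(g)\leq\Lambda(g')+2KT\E\norm{g-g'}$ almost surely.
It remains to take a sequence of simple functions tending to $g$ in the mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:slln}]
(a) For $y\in D(L_0)$ put
\[
 R_h(s)y:=W_h(s)y-y+F_h(s)L_0y,\qquad\text{where}\quad F_h(s)z:=\int_0^sW_h(r)z\,dr.
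\]
For $y\in D$, equation \eqref{eq:W} and Lemma~\ref{l:average} with $g=Ly$ give $\sup_s\norm{R_h(s)y}\to0$ almost surely.
Moreover, $\norm{R_h(s)y}\leq(K+1)\norm y+KT\norm{L_0y}$ for all $y\in D(L_0)$.
Let $Q\subset D(L_0)$ be compact in the graph norm.
For each $j$ it is covered by finitely many balls of radius $1/j$ with centres in $D$.
These centres form a countable set, so almost surely
\begin{equation}\label{eq:R}
 \lim_{h\to+0}\sup_{y\in Q}\sup_{s\in[0,T]}\norm{R_h(s)y}=0.
\end{equation}

Let $x\in D(L_0^2)$ and $t\leq T$, and put $v(s):=L_0S(t-s)x$ for $s\in[0,t]$.
Then $v'=L_0v$ and $\int_0^tv(s)\,ds=x-S(t)x$. Also
\[
 \frac{d}{ds}\bigl(F_h(s)v(s)\bigr)=W_h(s)v(s)+F_h(s)L_0v(s)=R_h(s)v(s)+v(s).
\]
Integrate over $[0,t]$ and use $F_h(t)L_0x=R_h(t)x-W_h(t)x+x$. This gives
\[
 W_h(t)x-S(t)x=R_h(t)x-\int_0^tR_h(s)L_0S(t-s)x\,ds.
\]
The set $Q:=\{x\}\cup\{S(r)L_0x:0\leq r\leq T\}$ is compact in the graph norm.
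So by \eqref{eq:R} almost surely
\[
 \lim_{h\to+0}\sup_{t\in[0,T]}\norm{W_h(t)x-S(t)x}=0.
\]
Since $D(L_0^2)$ is dense and $K<\infty$, the same holds almost surely for any fixed $x\in\X$.
Now \eqref{eq:slln} follows, because $U_n(t)=W_h(t)$ with $h=t/n\leq T/n$ for $t>0$.

(b) If the products are stable, apply (a) to a countable dense set and extend to all $x$ by the uniform bound.
Conversely, if \eqref{eq:slln} holds for all $x$ at some sample point, then at that point $\sup_{n,t}\norm{U_n(t)x}<\infty$ for all $x$.
The Banach--Steinhaus theorem gives stability.

(c) In the equivalent norm, $U_n(t)$ is bounded by $\exp\bigl(\frac Tn\sum_{k\leq n}\gamma(\xi_k)\bigr)$.
This sequence is almost surely bounded by Birkhoff's theorem.
\end{proof}

\section{Proof of Theorem~\ref{t:rate}}\label{s:rate}

Gr\"onwall's inequality reduces the error to a term that is linear in the perturbations.
Reductions of this kind are familiar from bilinear control \cite{BMS}.
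For bounded random generators, Gr\"onwall's inequality and integration by parts are the tools of \cite{Komagorov}.
In our setting integration by parts is available only after an approximation, and the main task is to bound the approximation error.

Put $K_0:=\sup_{t\leq T}\norm{S(t)}\geq1$, and let $\Ccal:=C([0,T];\X)$ with the supremum norm.
Let $G\colon\Xi\to\Ccal$ be Bochner measurable with
\begin{equation}\label{eq:G}
 \E\norm G^p<\infty,\qquad\E G=0,
\end{equation}
and write $G_k:=G(\xi_k)$.
For $0<h\leq T/n$ and $0\leq s\leq T$ define
\[
 V_n(h,s):=\sum_{k=1}^n\int_{[(k-1)h,kh]\cap[0,s]}S(s-r)\,G_{n+1-k}(r)\,dr,
 \qquad\Phi_n(G):=\sup_{h,s}\norm{V_n(h,s)}.
\]
Note that $\Phi_n$ is a seminorm in $G$.

As in de Acosta's proof of the Marcinkiewicz--Zygmund law \cite{deAcosta}, we use the following observation; see \cite{Yurinskii} or \cite[Lemma~6.16]{LT}.

\begin{theorem}[Yurinskii]\label{t:yur}
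Let $Y_1,\ldots,Y_n$ be independent Bochner integrable random vectors.
Put $Z:=\norm{Y_1+\ldots+Y_n}$ and $\Fcal_k:=\sigma(Y_1,\ldots,Y_k)$.
Then the martingale differences $d_k:=\E(Z\mid\Fcal_k)-\E(Z\mid\Fcal_{k-1})$ satisfy $|d_k|\leq\norm{Y_k}+\E\norm{Y_k}$.
\end{theorem}

\begin{lemma}\label{l:bigO}
If \eqref{eq:G} holds, then almost surely
\[
 \limsup_{n\to\infty}\frac{\Phi_n(G)}{r_p(n)}\leq17K_0^2T\,(\E\norm G^p)^{1/p}.
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\E\norm G^p=1$. For $n\geq3$ put
\[
 \kappa:=\frac{K_0T}{n},\qquad c:=\Bigl(\frac n{\log n}\Bigr)^{1/p},\qquad a:=c\log n=nc^{1-p}.
\]
Then $\kappa(n^{1/p}\tau_p(n)+a)=K_0T\,r_p(n)$.

\emph{Reduction to a grid.}
Round $h$ up to a multiple $h'$ of $Tn^{-3}$, and round $s$ down to a multiple $s'$ of $Tn^{-2}$.
There are at most $2n^4$ such pairs $(h',s')$.
The symmetric difference of $[(k-1)h,kh]$ and $[(k-1)h',kh']$ has length at most $2Tn^{-2}$.
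Also $V_n(h',s)-S(s-s')V_n(h',s')$ is the part of the integral $V_n(h',s)$ taken over $[s',s]$.
Hence
\begin{equation}\label{eq:grid}
 \Phi_n(G)\leq K_0\max_{(h',s')}\norm{V_n(h',s')}+\frac{3K_0T}{n^2}\sum_{k=1}^n\norm{G_k}.
\end{equation}
The last term is almost surely $O(1/n)=o(r_p(n))$.

\emph{Truncation.}
Fix a grid point. There $V_n=\sum_kA_kG_k$, where the $A_k\colon\Ccal\to\X$ are non-random linear maps of norm at most $\kappa$.
Put $Y_k:=A_kG_k\one_{\{\norm{G_k}\leq c\}}$ and $Z:=\norm{\sum_kY_k}$. Then
\begin{equation}\label{eq:trunc}
 \bigl|\norm{V_n}-Z\bigr|\leq\kappa c^{1-p}\sum_{k=1}^n\norm{G_k}^p=\kappa a\cdot\frac1n\sum_{k=1}^n\norm{G_k}^p.
\end{equation}
The right-hand side does not depend on the grid point.
Almost surely it is at most $2\kappa a$ for all large $n$.

The vectors $A_kG_k$ are independent and centred.
By symmetrization and the definition of $\tau_p$,
\[
 \E\norm{V_n}\leq2\E\Bigl\lVert\sum_k\eps_kA_kG_k\Bigr\rVert\leq2\kappa\,\tau_p(n)\,n^{1/p}.
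\]
Together with \eqref{eq:trunc}, this gives $\E Z\leq2\kappa\tau_p(n)n^{1/p}+\kappa a$.

\emph{Concentration.}
By Theorem~\ref{t:yur} we have $|d_k|\leq2\kappa c$ and
\[
 \E(d_k^2\mid\Fcal_{k-1})\leq4\E\norm{Y_k}^2\leq4\kappa^2c^{2-p}.
\]
Put $\theta:=1/(2\kappa c)$.
Since $e^u\leq1+u+u^2$ for $|u|\leq1$, we get $\E(e^{\theta d_k}\mid\Fcal_{k-1})\leq1+c^{-p}$.
Therefore $\E e^{\theta(Z-\E Z)}\leq\exp(nc^{-p})=n$, and
\[
 \Pr\{Z>\E Z+14\kappa a\}\leq ne^{-7\log n}=n^{-6}.
\]
Sum over the grid and apply the Borel--Cantelli lemma.
Almost surely, for all large $n$,
\[
 \max_{(h',s')}\norm{V_n(h',s')}\leq2\kappa\tau_p(n)n^{1/p}+17\kappa a\leq17K_0T\,r_p(n).
\]
By \eqref{eq:grid} the lemma follows.
\end{proof}

\begin{lemma}\label{l:littleo}
If \eqref{eq:G} holds, then $\Phi_n(G)=o(r_p(n))$ almost surely.
\end{lemma}

\begin{proof}
First let $G(\xi)=\eta(\xi)\varphi$, where $\eta$ is a bounded centred real function and $\varphi$ is a polynomial with coefficients in $D(L_0)$.
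Let $H$ be the continuous function with $H(0)=0$ that has slope $\eta(\xi_{n+1-k})$ on $[(k-1)h,kh]$ for $k\leq n$ and is constant after $nh$.
Then
\[
 V_n(h,s)=\int_0^s\psi(r)H'(r)\,dr,\qquad\psi(r):=S(s-r)\varphi(r).
\]
Both $\psi$ and $\psi'(r)=S(s-r)(L_0\varphi(r)+\varphi'(r))$ are continuous, and they are bounded uniformly in $0\leq r\leq s\leq T$.
Integration by parts gives $\norm{V_n(h,s)}\leq C\sup|H|$, with $C$ independent of $n$, $h$ and $s$.
So by the scalar law of the iterated logarithm, almost surely
\[
 \Phi_n(G)\leq\frac{2CT}n\max_{k\leq n}\Bigl|\sum_{i=1}^k\eta(\xi_i)\Bigr|
 =O\Bigl(\sqrt{\frac{\log\log n}n}\Bigr)=o(r_p(n)).
\]

Polynomials with coefficients in $D(L_0)$ are dense in $\Ccal$.
So a general $G$ is a limit in the $p$-th mean of simple functions $\sum_i\one_{E_i}\varphi_i$ with such polynomials $\varphi_i$.
Since $\E G=0$, it is also the limit of the centred functions $G':=\sum_i(\one_{E_i}-\mu(E_i))\varphi_i$.
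By the first part and Lemma~\ref{l:bigO}, almost surely
\[
 \limsup_{n\to\infty}\frac{\Phi_n(G)}{r_p(n)}\leq17K_0^2T\,(\E\norm{G-G'}^p)^{1/p}.
\]
Let $G'$ run through a sequence tending to $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Put $G(\xi)(r):=B(\xi)S(r)x$.
The map $G\colon\Xi\to\Ccal$ is Bochner measurable, being the pointwise limit of its piecewise linear interpolations in $r$.
It satisfies \eqref{eq:G}, since $\norm G\leq K_0\norm xb$ and $\E BS(r)x=0$ for each $r$.

Fix $t\in(0,T]$ and put $h:=t/n$.
Set $u(0):=x$, and for $(k-1)h<s\leq kh$ with $k\leq n$ set
\[
 u(s):=e^{-L_{n+1-k}(s-(k-1)h)}u((k-1)h),\qquad\widetilde B(s):=B(\xi_{n+1-k}).
\]
Then $u(t)=U_n(t)x$.
The variation of parameters formula \cite[Corollary~III.1.7]{EN}, applied on the successive intervals, gives
\begin{equation}\label{eq:duhamel}
 u(s)=S(s)x-\int_0^sS(s-r)\widetilde B(r)u(r)\,dr.
\end{equation}
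Hence $w(s):=u(s)-S(s)x$ satisfies
\[
 w(s)=-V_n(h,s)-\int_0^sS(s-r)\widetilde B(r)w(r)\,dr.
\]
By Gr\"onwall's inequality,
\[
 \norm{(U_n(t)-S(t))x}=\norm{w(t)}\leq\Phi_n(G)\exp\Bigl(\frac{K_0T}n\sum_{k=1}^nb(\xi_k)\Bigr).
\]
The right-hand side does not depend on $t$, and the exponential is almost surely bounded in $n$.
Lemma~\ref{l:littleo} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

We treat the two terms of $r_p(n)$ separately.
The term with $\tau_p$ already occurs for $L_0=0$.
The next lemma is a quantitative form of the known necessity of type $p$ for the Marcinkiewicz--Zygmund law \cite{deAcosta}.

\begin{lemma}\label{l:geom}
Let $\dim\X\geq2$ and $p\in[1,2]$.
Let $\Ncal\subset\mathbb N$ be infinite, and let $\delta_n>0$ tend to $0$ along $\Ncal$.
Then there are i.i.d.\ centred $p$-integrable perturbations of $L_0=0$ and a vector $x\in\X$ such that almost surely
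\[
 \limsup_{n\to\infty,\ n\in\Ncal}\frac{\norm{U_n(1)x-x}}{\delta_n\,n^{1/p-1}\tau_p(n)}=\infty.
\]
\end{lemma}

\begin{proof}
Increasing $\delta_n$, we may assume $\delta_n\geq n^{-1/4}$.
Choose $x\in\X$ and $f\in\X^*$ with $\norm x=\norm f=f(x)=1$.
Let $\zeta_k$ be i.i.d.\ centred $p$-integrable vectors in $\ker f$, to be specified, and put $L_kz:=f(z)\zeta_k$.
All products $L_jL_k$ vanish, so
\[
 U_n(1)x-x=-\frac1n\sum_{k=1}^n\zeta_k.
\]

The projection $z\mapsto z-f(z)x$ has norm at most $2$.
Hence the constants $\tau'_p$ of the space $\ker f$ satisfy $\tau_p(N)\leq2\tau'_p(N)+1\leq3\tau'_p(N)$.
So for each $N\geq2$ there are $x_1,\ldots,x_N\in\ker f$ with
\[
 \sum_{i=1}^N\norm{x_i}^p=N,\qquad m_N:=\E\Bigl\lVert\sum_{i=1}^N\eps_ix_i\Bigr\rVert\geq\tfrac14N^{1/p}\tau_p(N).
\]
Let $\zeta^{(N)}:=\eps x_\iota$, where $\iota$ is uniform on $\{1,\ldots,N\}$ and $\eps$ is an independent symmetric sign.
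Then $\E\lVert\zeta^{(N)}\rVert^p=1$.

Take $N$ independent copies of $\zeta^{(N)}$.
Let $E$ be the set of indices $i$ drawn exactly once, and let $\Sigma_N$ be the sum of the copies whose index lies in $E$.
Then $\Sigma_N$ has the law of $\sum_{i\in E}\eps_ix_i$ with signs independent of $E$.
For every $i$ we have $\Pr\{i\in E\}=(1-1/N)^{N-1}\geq1/e$.
Jensen's inequality in $E$ therefore gives $\E\norm{\Sigma_N}\geq m_N/e$.
Jensen's inequality in the signs outside $E$, followed by Kahane's inequality \cite[Theorem~4.7]{LT}, gives
\[
 \E\norm{\Sigma_N}^2\leq\E\Bigl\lVert\sum_{i=1}^N\eps_ix_i\Bigr\rVert^2\leq Cm_N^2
\]
with an absolute constant $C$.
By the Paley--Zygmund inequality,
\[
 \Pr\{\norm{\Sigma_N}\geq m_N/(2e)\}\geq c_0:=1/(4e^2C).
\]

Choose $2\leq N_1<N_2<\ldots$ in $\Ncal$ with $\delta_{N_j}\leq4^{-j}$.
Let $\zeta:=\sum_{j\geq1}2^{-j}\zeta^{(N_j)}$ with independent summands.
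The series converges absolutely, almost surely and in the $p$-th mean.
Let the $\zeta_k$ be independent copies of $\zeta$.

For each $j$ write $\sum_{k\leq N_j}\zeta_k=Y+Y'$, where $Y:=2^{-j}\Sigma_{N_j}$ is formed from the $j$-th summands of $\zeta_1,\ldots,\zeta_{N_j}$.
Reversing all the signs not used in $Y$ shows that $(Y,Y')$ and $(Y,-Y')$ have the same law.
Since $\max_\pm\norm{Y\pm Y'}\geq\norm Y$, with probability at least $c_0/2$ we have
\[
 \frac{\bigl\lVert\sum_{k\leq N_j}\zeta_k\bigr\rVert}{\delta_{N_j}N_j^{1/p}\tau_p(N_j)}\geq\frac{2^j}{8e}.
\]
Hence with probability at least $c_0/2$ this happens for infinitely many $j$, and the upper limit in the lemma is infinite.
Since $\delta_nn^{1/p}\tau_p(n)\to\infty$, the event that this upper limit is infinite is a tail event.
By Kolmogorov's zero--one law it has probability one.
\end{proof}

The logarithmic term comes from random trigonometric polynomials.
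Its appearance there goes back to Salem and Zygmund \cite{SZ}; see \cite{CL} for coefficients with few moments.
We prove the version we need by the classical device of Riesz products.

\begin{lemma}\label{l:SZ}
Let $J$ be an integer with $\log J\geq48$. Put
\[
 N:=J^2,\qquad\sigma:=\frac{\log N}{4N},\qquad\alpha_l:=\frac N{N+lJ}\quad(1\leq l\leq J).
\]
Let $q\in[\sigma,1]$, and let the $\eta_k$ be i.i.d., equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise.
Then for any integers $n_1,\ldots,n_J\in[N,2N]$,
\[
 \Pr\Bigl\{\max_{l\leq J}\sum_{k=1}^{n_l}\eta_k\cos((k-1)\alpha_l)\geq\frac N6\sqrt{q\sigma}\Bigr\}\geq\frac1{12}.
\]
\end{lemma}

\begin{proof}
Denote the event by $A$.
Define $w^l\in\mathbb R^{2N}$ by $w^l_k:=\cos((k-1)\alpha_l)$ for $k\leq n_l$ and $w^l_k:=0$ otherwise.
The $\alpha_l$ lie in $[1/2,1]$ and are at least $1/(4J)$ apart.
For $0<|\beta|\leq\pi$ and any $n$ we have $|\sum_{k=0}^{n-1}\cos k\beta|\leq\pi/|\beta|$.
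By the product formula for cosines,
\[
 \frac N3\leq\frac{N-\pi}2\leq|w^l|^2\leq2N,\qquad
 |\langle w^l,w^m\rangle|\leq\frac{4\pi J+\pi}2\leq8J\quad(l\neq m).
\]

Put $\theta:=\sqrt{\sigma/q}\leq1$, and consider the probability densities
\[
 \rho_l:=\prod_{k=1}^{2N}(1+\theta w^l_k\eta_k),\qquad\rho:=\frac1J\sum_{l=1}^J\rho_l.
\]
We have $\E\rho_l\rho_m=\prod_k(1+\sigma w^l_kw^m_k)\leq\exp(\sigma\langle w^l,w^m\rangle)$.
For $l=m$ this is at most $e^{2N\sigma}=J$.
For $l\neq m$ it is at most $e^{4(\log J)/J}\leq2$.
Thus $\E\rho^2\leq3$.

Under the measure $\rho_l\,d\Pr$ the $\eta_k$ are independent, with means $\theta qw^l_k$ and second moments $q$.
So $\sum_kw^l_k\eta_k$ has mean $\sqrt{q\sigma}\,|w^l|^2\geq\frac N3\sqrt{q\sigma}$ and variance at most $q|w^l|^2$.
By Chebyshev's inequality, it falls below half of its mean with probability at most
\[
 \frac4{\sigma|w^l|^2}\leq\frac{24}{\log J}\leq\frac12.
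\]
Hence $\E(\rho_l\one_A)\geq1/2$ for every $l$, and so $\E(\rho\one_A)\geq1/2$.
The Cauchy--Schwarz inequality gives $1/4\leq\Pr(A)\E\rho^2\leq3\Pr(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
(a) Let $\Ncal:=\{n\geq3:\tau_p(n)\geq(\log n)^{1-1/p}\}$.
On this set $r_p(n)\leq2n^{1/p-1}\tau_p(n)$, so if it is infinite, Lemma~\ref{l:geom} gives the result.
Otherwise $r_p(n)\leq2(\log n/n)^{1-1/p}$ for large $n$, and it suffices to prove (a) with $(\log n/n)^{1-1/p}$ in place of $r_p(n)$.

That statement does not change under equivalent renorming.
So we may assume that the basis $e_0,e_1,\ldots$ is normalized, and that multiplying the coordinates by unimodular numbers preserves the norm.
The coordinate functionals $e_j^*$ then have norm one.

For $j\geq1$ choose $N_j=J_j^2$ so large that $\log J_j\geq48\cdot16^j$ and $\delta_n\leq4^{-j}$ for all $n\geq N_j$.
Put $\sigma_j:=(\log N_j)/(4N_j)$.
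Let $q_j:=\sigma_j$ if $p<2$, and $q_j:=1$ if $p=2$. In both cases
\begin{equation}\label{eq:q}
 q_j^{-1/p}\sqrt{q_j\sigma_j}=\sigma_j^{1-1/p}.
\end{equation}
Let $\eta_{j,k}$, $j,k\geq1$, be independent, with $\eta_{j,k}$ distributed as in Lemma~\ref{l:SZ} for $q=q_j$.

Define a strongly continuous group of isometries by $S(t)e_0:=e_0$ and $S(t)e_j:=e^{iN_jt}e_j$, and let $-L_0$ be its generator. Put
\[
 x:=e_0,\qquad\zeta_k:=\sum_{j\geq1}2^{-j}q_j^{-1/p}\eta_{j,k}\,e_j,\qquad L_kz:=L_0z+e_0^*(z)\zeta_k.
\]
By Minkowski's inequality the series converges absolutely almost surely, and $\E\norm{\zeta_k}^p\leq1$.
So the $L_k$ are i.i.d.\ centred $p$-integrable perturbations of $L_0$.

Applying $e_0^*$ to \eqref{eq:duhamel} gives $e_0^*(u(s))=1$ for all $s$.
After the substitution $r\mapsto t-r$, the same equation at $s=t$ becomes
\[
 (U_n(t)-S(t))x=-\sum_{k=1}^n\int_{(k-1)t/n}^{kt/n}S(r)\zeta_k\,dr.
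\]
Suppose that $\alpha:=N_jt/n$ lies in $[1/2,1]$.
Then $|e^{i\alpha}-1|\geq1/3$, and the $j$-th coordinate gives
\[
 \norm{(U_n(t)-S(t))x}\geq\frac{2^{-j}q_j^{-1/p}}{3N_j}\Bigl|\sum_{k=1}^n\eta_{j,k}\,e^{i(k-1)\alpha}\Bigr|.
\]
Apply Lemma~\ref{l:SZ} with $J=J_j$ and any integers $n_l\in[N_j,2N_j]$, and put $t_l:=\alpha_ln_l/N_j$.
We obtain an event of probability at least $1/12$ that depends only on $(\eta_{j,k})_{k\geq1}$.
By \eqref{eq:q}, on this event some $l$ satisfies
\begin{equation}\label{eq:lower}
 \norm{(U_{n_l}(t_l)-S(t_l))x}\geq\frac{2^{-j}}{18}\,\sigma_j^{1-1/p}
 \geq\frac{2^{-j}}{36}\Bigl(\frac{\log n_l}{n_l}\Bigr)^{1-1/p}.
\end{equation}

Take $n_l:=N_j+lJ_j$, so that $t_l=1$.
The events for different $j$ are independent, so by the second Borel--Cantelli lemma almost surely infinitely many of them occur.
Since $\delta_{n_l}\leq4^{-j}$, this proves (a).

(b) For $\X=\ell_2$ and $p=2$ we have $\tau_2(n)=1$, so we use the construction just given, with the standard basis.
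Then $L_0$ is skew-adjoint, and $\norm{\zeta_k}\leq1$ because $q_j=1$.
Now take $n_l:=N_j$ in \eqref{eq:lower}, so that $t_l=\alpha_l\leq1$.
With probability at least $1/12$,
\[
 \sqrt{N_j}\sup_{t\in[0,1]}\norm{(U_{N_j}(t)-S(t))x}\geq\frac{2^{-j}}{36}\sqrt{\log N_j}\geq\frac{2^j}{36}.
\]
Hence the sequence is not bounded in probability.

(c) Sufficiency follows from Theorem~\ref{t:rate}.
If the condition fails, then $\dim\X=\infty$, and the ratio $(\log n)^{1-1/p}/\tau_p(n)$ tends to $0$ along some infinite set $\Ncal$.
Lemma~\ref{l:geom}, with this ratio as $\delta_n$, gives an example in which \eqref{eq:rate} fails almost surely.
\end{proof}

\section{Discussion and conclusion}\label{s:concl}

The results answer the question of \cite{DS26} about the role of geometry.
The SLLN itself needs no assumption on the space, while the exact condition for the rate \eqref{eq:rate} is $\tau_p(n)=O((\log n)^{1-1/p})$.
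Example~\ref{e:unstable} shows that, once $L_k-L_0$ is unbounded, a common bound on the individual semigroups is not enough even in a Hilbert space.

The same paper asks about a Central Limit Theorem with normalization $\sqrt n$, uniformly in $t$.
By Theorem~\ref{t:sharp}(b), the processes $\sqrt n\,(U_n(t)-e^{-L_0t})x$ need not converge in law in $C([0,1];\ell_2)$ under the assumptions of \cite[Theorem~2.1]{DS26}.
Such a theorem therefore requires further hypotheses.

We have not obtained a rate when $L_k-L_0$ is unbounded or when the $L_k$ are dependent.
Also, our logarithmic lower bound relies on undamped oscillations of arbitrarily high frequency.
It would be useful to describe the generators $L_0$ for which the classical rates for sums remain valid.

\end{document}
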